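# Shared and Private Genes Reveal Overlapping Cancer Pathways and Their Order, Even in Fully Progressed Tumors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order of events in cancer is usually inferred by comparing tumors sampled at different stages. In the pathway linear progression model of Raphael and Vandin (2015), whose pathways are disjoint, this is the only source of temporal information. A cohort of fully progressed tumors carries none.

We show that overlap between pathways is a second source. We extend the model so that pathways may overlap and each patient has an order and a stage drawn from an unknown distribution. We assume that every pathway has one gene of its own, that every order that occurs is sometimes completed, and that errors are independent with known rates. The distribution of the data then determines the pathways. For every two overlapping pathways it also determines whether one always precedes the other, and which one, even if every tumor is fully progressed. For a fixed number of pathways and under quantitative regularity conditions, a polynomial-time algorithm recovers the pathways from $O(s\ln n)$ samples, where $n$ is the number of genes and $1/s$ bounds the gene weights from below. This is optimal up to a constant when $n$ is polynomial in $s$. Counterexamples show that neither structural assumption can be omitted.

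## 1. INTRODUCTION

A TUMOR IS USUALLY SEQUENCED ONCE, so the order of its driver mutations must be reconstructed from a collection of patients. Raphael and Vandin (2015) proposed to learn this order together with the pathways that the mutations disrupt. Their model partitions the genes into pathways, which all patients traverse in one order, acquiring one driver mutation in each.

This leaves three difficulties. The first is that real pathways overlap, as those authors point out. For example, the CDKN2A locus acts in both the Rb and the p53 pathway (Cancer Genome Atlas Research Network, 2008). The second is that a common order is assumed, although its existence is the question of interest. The third is that the evidence for order comes entirely from tumors whose progression is incomplete. If tumors reach the clinic only after all pathways are mutated, every order gives the same data.

In this article we show that the first difficulty helps to resolve the other two. Let $P_1=\{a,g\}$ and $P_2=\{b,g\}$, and suppose that a mutation is selected only if it disrupts a pathway that is still intact. If $P_1$ comes first, a fully progressed tumor has one of the genotypes
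$$\{g\},\qquad \{a,b\},\qquad \{a,g\}.$$
It never has $\{b,g\}$, because $b$ is useless after $g$. If $P_2$ comes first, the missing genotype is $\{a,g\}$. The final genotypes therefore record the order.

To read this record one must know the pathways, and mutual exclusivity no longer suffices to find them. If both orders and both stages occur in the example, every single gene and every pair is a possible genotype. No two genes are exclusive, and the list of possible genotypes does not reveal which gene is shared. Our main task is to recover the pathways in such situations, for any pattern of overlap in which each pathway keeps a gene of its own.

### 1.1. Previous work

Gerstung et al. (2011) inferred progression among pathways that are supplied in advance. Raphael and Vandin (2015) introduced simultaneous inference. For $K$ disjoint pathways with uniform stages and weights, they proved that $Kn^2\ln(2n^2/\delta)$ error-free samples identify the model with probability at least $1-\delta$. Their guarantee with errors allows a row to contain an error with probability $O(K/n^2)$. Their estimator is computed by integer programming.

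Later methods replace the linear order by a partial order (Cristea et al., 2017) or a tree (Mohaghegh Neyshabouri and Lagergren, 2022). They use disjoint gene sets and stochastic search. Leiserson et al. (2013) allow exclusive sets to overlap but do not order them. We know of no identifiability or sample complexity theorem for progression among unknown overlapping pathways. Diaz-Uriarte and Johnston (2023) survey the area.

Mutual hazard networks (Schill et al., 2020) can express one-sided inhibition between genes, like that in our example. Gotovos et al. (2021) showed that cross-sectional data can leave the order in these networks undetermined, and proposed using independent mutations as a clock. That remedy uses variation in sampling time, which our argument does not need.

Several of our tools are borrowed. Private genes play the role of anchor words in topic models (Arora et al., 2012). The lift statistic comes from association rule mining (Brin et al., 1997). Equivalence of orders under commuting swaps is classical (Cartier and Foata, 1969). The algorithm uses enumeration in an eigenspace (Kolla, 2011) and truncation of eigenvalues (Minsker, 2018).

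### 1.2. Contributions

First, we prove that overlapping pathways are identifiable when each has a private gene and each occurring order is sometimes completed (Theorem 2.1). Errors are independent, with known rates or one unknown flip probability. No common order is assumed.

Second, under the same conditions, we show that the data decide whether two overlapping pathways have a common order. When all patients follow one order, we characterize exactly how much of it is determined. With uniform weights and a gene shared by exactly each pair of pathways, fully progressed tumors determine their entire distribution of orders (Theorem 2.2).

Third, for regular models with known error rates, we give an algorithm that is polynomial for fixed $K$ and uses $O(s\ln n)$ samples (Theorem 2.4). We prove a corresponding lower bound and show what fails without each structural condition (Theorem 3.1).

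## 2. METHODS AND ALGORITHMS

### 2.1. Model and problem definition

There are $n$ genes and $K\ge2$ gene sets $P_1,\dots,P_K$, called pathways. Each $P_k$ carries a probability distribution $w_k$ with support exactly $P_k$. Put $V=\bigcup_kP_k$ and $A_g=\{k:g\in P_k\}$. A gene is *private* if $|A_g|=1$ and *shared* if $|A_g|\ge2$. Let $Q_k$ be the set of private genes of $P_k$, and let $\rho_k=w_k(Q_k)$.

**Overlapping pathway progression model (OPPM).** The $m$ rows of the mutation matrix are generated independently as follows.

1. Draw an order $\sigma$ of $[K]=\{1,\dots,K\}$ and a stage $t\in\{0,\dots,K\}$ from an arbitrary joint distribution. Write $j\prec k$ if $j$ precedes $k$ in $\sigma$. Let $Z$ be the set of the first $t$ pathways.
2. Start with $S=\emptyset$ and visit the pathways of $Z$ in order. If $S\cap P_k=\emptyset$ when $k$ is visited, then $k$ *fires*: a gene drawn from $w_k$ is added to $S$. Otherwise nothing is added.
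3. Report a vector $X\in\{0,1\}^n$ whose entries are independent given $S$. Gene $g$ has false positive rate $\alpha_g$, which includes passenger mutations, and false negative rate $\beta_g$, where $\alpha_g+\beta_g<1$.

With disjoint pathways, one order, uniform weights, $t$ uniform on $[K]$, and no errors, this is the generative model of Raphael and Vandin. Their simulations use $\alpha_g=\beta_g=p$.

An OPPM is *admissible* if it satisfies two conditions.

- **Private genes.** Every $Q_k$ is nonempty.
- **Completion.** For some $\eta>0$, we have $\Pr(t=K\mid\sigma)\ge\eta$ for every $\sigma$ of positive probability.

Completion says that early tumors follow routes that some late tumors have also followed. It holds when all tumors are fully progressed, and whenever $t$ is independent of $\sigma$ and $\Pr(t=K)>0$.

**Reconstruction problem.** Given the mutation matrix, find the pathways, up to relabeling, and the constraints on their order.

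### 2.2. Conditions for reconstruction

The data *determine* a feature if any two models of the stated class with the same distribution of $X$ agree on it. The Appendix contains the proofs.

**Theorem 2.1.** *For admissible OPPMs with known error rates, the data determine $K$ and the pathways. The same holds if $n>K$ and all error rates equal one unknown number $p<1/2$.*

The proof uses two tests. Write $\mu(T)=\Pr(T\subseteq S)$ and $\mu_g=\mu(\{g\})$. The *lift* of $T\subseteq V$ is
$$I(T)=\frac{\mu(T)}{\prod_{g\in T}\mu_g}.$$
Among sets of $K$ genes, the lift is maximized exactly by the *private transversals*, which contain one gene from each $Q_k$. This finds the private genes. The second test assigns a shared gene $g$ to $P_k$ if tumors that lack a private mutation in $P_k$ can progress further with $g$ than without it. We call this the *rescue test*.

To describe the order, define for $j\ne k$
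$$\pi_{jk}=\begin{cases}\Pr(j\prec k)&\text{if }P_j\cap P_k\ne\emptyset,\\ \Pr(j\in Z,\ k\notin Z)&\text{if }P_j\cap P_k=\emptyset.\end{cases}$$
The second line is the usual cross-sectional signal. The first does not involve the stage. Call position $i<K$ of an order *free* if $\Pr(t=i)=0$ and the pathways in positions $i$ and $i+1$ are disjoint.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, the following hold.*

*(a) For all $j\neq k$, the data determine whether $\pi_{jk}=0$. For overlapping pathways, they therefore determine whether $j$ always precedes $k$, always follows $k$, or does both.*

*(b) Among models with a single order, the data determine the weights and the distribution of $t$. They determine the order exactly up to repeated adjacent swaps at free positions. In particular, the order is unique if and only if it has no free position.*

*(c) Consider models with uniform weights. Let $k_1,\dots,k_r$ be distinct pathways such that each consecutive pair shares a gene lying in no other pathway. Then the data determine $\Pr(k_1\prec\dots\prec k_r\mid t=K)$. If every pair shares such a gene, the data determine the entire distribution of $\sigma$ given $t=K$.*

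In the OPPM, the order and stage do not respond to the genes acquired. The same ideas cover a model in which they do. In a *Markov OPPM*, the state $H$ is the set of pathways that meet $S$, and there is an unknown partial order on $[K]$. At each step, pathway $k$ fires with probability $q(H,k)$. This probability is positive exactly when $k\notin H$ and all pathways below $k$ lie in $H$. With the remaining probability, which must be positive, the tumor is sampled. This includes pathway-level versions of conjunctive Bayesian networks and mutual hazard networks with an exponential sampling time.

**Proposition 2.3.** *For Markov OPPMs with known error rates and a private gene in every pathway, the data determine $K$, the pathways, and the partial order.*

### 2.3. Algorithm

Let $0<\kappa\le1/2$ and $s\ge1$. An OPPM is *$(\kappa,s)$-regular* if:

- completion holds with $\eta\ge\kappa$, and $\rho_k\ge\kappa$ for all $k$;
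- for $g\in P_k$, we have $w_k(g)\ge1/s$ and $w_k(g)\ge\kappa\,w_j(g)$ for all $j$;
- for every gene, $\alpha_g\le1/(\kappa s)$ and $1-\alpha_g-\beta_g\ge\kappa$.

Individual orders and early stages may have arbitrarily small probability.

**Theorem 2.4.** *For each $K$ there is a number $b$ and an algorithm with the following guarantee. The input consists of $K,\kappa,s,\delta$, the error rates, and*
$$m\ge\kappa^{-b}\,s\ln(n/\delta)$$
*rows from a $(\kappa,s)$-regular OPPM. With probability at least $1-\delta$, the algorithm returns the pathways exactly, together with a relation that contains every $(j,k)$ with $\pi_{jk}\ge\kappa$ and none with $\pi_{jk}=0$. It runs in time $\kappa^{-b}(mn)^{O(1)}$, where the exponent of $mn$ is absolute.*

For a single order, the relation gives the whole order if every consecutive pair overlaps or is separated by a stage of probability at least $\kappa$. In the model of Raphael and Vandin with fixed $K$, the bound is $O(n\ln(n/\delta))$ when entries are flipped with probability $O(1/n)$. It remains polynomial for every fixed flip probability below $1/2$, by taking $\kappa$ of order $1/n$.

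The algorithm has five steps, whose thresholds are given in section 5.3.

1. Estimate the frequencies $\mu_g$ and find $V$.
2. Estimate the matrix of pairwise driver frequencies, which has rank at most $2K$. Threshold vectors in its leading eigenspace to obtain a list of candidate gene sets.
3. Clean each $K$-tuple of candidates, first by exclusivity and then by lift.
4. Choose the cleaned tuple of largest lift and clean it again. This gives $Q_1,\dots,Q_K$.
5. Assign the shared genes by the rescue test, and test each $\pi_{jk}$.

## 3. LIMITS OF RECONSTRUCTION

The following obstructions arise even without errors.

**Theorem 3.1.**

*(a) If completion is weakened to $\Pr(t=K)>0$, the data need not determine the pathways, even when each has a private gene.*

*(b) Without private genes, the data need not determine the order of overlapping pathways, even when the pathways are known, there is one order, and $t=K$ always.*

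*(c) For admissible models with unknown weights, the data need not determine the value of $\pi_{jk}$.*

*(d) Let $s\ge4$ be even, $n=s+K$, and $m\le2^{K-3}s\ln(s/2)$. For every estimator there is a $(1/2,s)$-regular OPPM whose pathways it recovers with probability at most $\sqrt{2/s}+2/s$.*

By (d), the sample size in Theorem 2.4 is optimal up to a constant for fixed $K,\kappa,\delta$ and $s+K\le n\le s^{O(1)}$. Part (d) also shows that exponential dependence on $K$ is unavoidable.

## 4. CONCLUSIONS

In the OPPM, a shared gene makes later mutations unnecessary while leaving earlier ones in place. For admissible models this asymmetry can be read without knowing the pathways in advance, and without any early-stage tumors.

The results are theoretical, and no cancer cohort has been analyzed. The constants in Theorem 2.4 are not optimized and do not certify recovery at present cohort sizes. The algorithm requires known error rates, and the model assumes that redundant mutations occur only as independent errors. Allowing patient-specific passenger rates, and finding the best dependence on $K$, remain open.

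## 5. APPENDIX

### 5.1. The lift and rescue tests

Draw $G_k\sim w_k$ in advance for all $k$, independently of each other and of $(\sigma,t)$. Pathway $k$ adds $G_k$ if it fires. Whether $k$ fires, and which genes are acquired before its visit, do not depend on $G_k$.

Let $r_k=\Pr(k\text{ fires})$, and fix $0<c_0\le\eta\prod_k\rho_k$. If $t=K$ and all other draws are private, then $k$ fires. A gene is acquired at most once. Hence
$$r_k\ge r_k\rho_k\ge c_0,\qquad \mu_g=\sum_kr_kw_k(g).\tag{1}$$

Let $N$ be the $V\times V$ matrix with $N_{gh}=\mu(\{g,h\})$ for $g\ne h$ and zero diagonal.

**Lemma 5.1.** *The rank of $N$ is at most $2K$. For $a\in Q_k$, the ratio $N_{ah}/\mu_a$ does not depend on the choice of $a$, and it vanishes for $h\in Q_k$. If $a\in Q_k$ and $g\in V\setminus P_k$, then $N_{ag}\ge c_0\mu_a\mu_g/K$.*

**Proof.** Let $u_k(h)$ be the probability that $k$ fires after $h$ has been acquired. It vanishes for $h\in P_k$. Splitting by the later of the two genes gives
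$$N=\sum_k\left(w_ku_k^{\mathsf T}+u_kw_k^{\mathsf T}\right),$$
which bounds the rank.

At most one gene of $Q_k$ lies in $S$, and exchanging one private value of $G_k$ for another changes nothing else. This proves the second claim.

For the third, choose $j$ with $w_j(g)\ge\mu_g/K$, so that $j\ne k$. If $t=K$, $G_k=a$, $G_j=g$, and all other draws are private, then $a,g\in S$. This event has probability at least $c_0w_k(a)w_j(g)$, and $w_k(a)\ge\mu_a$. ■

**Lemma 5.2 (lift).** *For distinct genes $g_1\in P_1,\dots,g_K\in P_K$,*
$$\mu(\{g_1,\dots,g_K\})=\theta(g_1,\dots,g_K)\prod_kw_k(g_k),\tag{2}$$
*where $\theta$ is the probability that $t=K$ and every $k$ is the last element of $A_{g_k}$ in $\sigma$. Every private transversal has lift $I^*=\Pr(t=K)/\prod_kr_k$. Every other $K$-subset of $V$ has smaller lift.*

**Proof.** Suppose these $K$ genes lie in $S$. Then $t=K$ and every pathway fires. So no $G_j$ belongs to a pathway after $j$, and $g_k=G_{f(k)}$ for a permutation $f$. Since $g_k\in P_k$, we have $k\preceq f(k)$ for every $k$. This forces $f$ to be the identity. Thus $G_k=g_k$ and $k$ is last in $A_{g_k}$. Conversely, these conditions and $t=K$ make every pathway fire. This proves (2).

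A $K$-set $T$ with $\mu(T)>0$ can be labeled as in (2), so
$$I(T)\le I^*\prod_k\frac{r_kw_k(g_k)}{\mu_{g_k}}.\tag{3}$$
By (1), a factor equals $1$ for a private gene and is smaller for a shared gene. For a private transversal $\theta=\Pr(t=K)$, so equality holds. ■

For $T\subseteq[K]$, let $p_0(T)$ be the probability that $S$ consists of exactly one private gene from each pathway in $T$. For a shared gene $g$, let $p_g(T)$ be the probability that $S$ consists of such genes together with $g$.

Suppose that $g$ is acquired at $j$ and all other acquired genes are private. The private genes then come exactly from
$$T_j=Z\setminus\{i\in A_g:i\succeq j\}.$$
Therefore
$$p_0(T)=\Pr(Z=T)\prod_{i\in T}\rho_i,\qquad p_g(T)=\mathbf E\sum_{j\in A_g\cap Z}\mathbf 1[T_j=T]\,w_j(g)\prod_{i\in T}\rho_i.\tag{4}$$

Let $\rho=\min_k\rho_k$. For $\lambda\ge1/\rho$, define
$$U=\sum_{T\not\ni k}\lambda^{|T|}p_g(T),\qquad D=\sum_{T\not\ni k}\lambda^{|T|}p_0(T),\qquad R_{g,k}(\lambda)=\frac{U}{\mu_g(1+D)}.$$

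**Lemma 5.3 (rescue).** *Let $g$ be shared. If $g\notin P_k$, then $R_{g,k}(\lambda)\le1/(c_0\rho\lambda)$. If $g\in P_k$, then $R_{g,k}(\lambda)\ge\eta\,w_k(g)/(2\mu_g)$.*

**Proof.** Put $\omega(T)=\prod_{i\in T}\lambda\rho_i$. This function is at least $1$ and is nondecreasing under inclusion. By (4),
$$D=\mathbf E\big[\omega(Z)\mathbf 1[k\notin Z]\big],\qquad U=\mathbf E\sum_{j\in A_g\cap Z}w_j(g)\,\omega(T_j)\,\mathbf 1[k\notin T_j].$$

Suppose $k\notin A_g$. Then $k\notin T_j$ if and only if $k\notin Z$. Also $\omega(T_j)\le\omega(Z)/(\lambda\rho)$, because $j\in Z\setminus T_j$. Since $\sum_jw_j(g)\le\mu_g/c_0$, we obtain $U\le\mu_gD/(c_0\lambda\rho)$.

Suppose $k\in A_g$, and let $B$ be the set of pathways preceding $k$ in $\sigma$. If $k\notin Z$, then $Z\subseteq B$. Hence $1+D\le2\,\mathbf E\omega(B)$. If $t=K$, then $B\subseteq T_k$ and $k\notin T_k$. Keeping only the term $j=k$ and using completion gives $U\ge\eta\,w_k(g)\,\mathbf E\omega(B)$. ■

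### 5.2. Proofs of identifiability

**Proof of Theorem 2.1.** Define
$$\xi_g=\frac{X_g-\alpha_g}{1-\alpha_g-\beta_g}.$$
Given $S$, these variables are independent with means $\mathbf 1[g\in S]$. Thus $\mathbf E\prod_{g\in T}\xi_g=\mu(T)$, and inclusion–exclusion gives the distribution of $S$.

If all rates equal an unknown $p$, consider the polynomial
$$u\mapsto\mathbf E\prod_{g=1}^n(X_g-u)=\mathbf E\prod_{g=1}^n\big(p-u+(1-2p)\mathbf 1[g\in S]\big).$$
It is positive for $u<p$. It vanishes at $u=p$ because $|S|\le K<n$. So $p$ is its smallest real root, and the rates are determined.

Now $V=\{g:\mu_g>0\}$, and $K$ is the largest possible value of $|S|$. Lemma 5.2 identifies the private transversals. Their union is the set of private genes, and two distinct private genes lie in the same $Q_k$ exactly when no private transversal contains both. This determines the sets $Q_k$, and hence $p_0$ and every $p_g$. By Lemma 5.3, a shared gene $g$ lies outside $P_k$ exactly when $R_{g,k}(\lambda)\to0$ as $\lambda\to\infty$. ■

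**Proof of Theorem 2.2.** (a) For disjoint pathways put $W_{jk}=\sum_{T\ni j,\,T\not\ni k}p_0(T)$. By (4),
$$c_0\pi_{jk}\le W_{jk}\le\pi_{jk}.\tag{5}$$

For overlapping pathways choose $g\in P_j\cap P_k$, and put $W_{jk}=\mu_g^{-1}\sum_{T\ni j,\,T\not\ni k}p_g(T)$. Suppose $i\in A_g\cap Z$, $j\in T_i$, and $k\notin T_i$. Then $j\prec i$, and either $k\succeq i$ or $k\notin Z$. In both cases $j\prec k$. Conversely, if $j\prec k$ and $t=K$, the term $i=k$ contributes in (4). Hence
$$c_0\frac{w_k(g)}{\mu_g}\,\pi_{jk}\le W_{jk}\le\frac{\pi_{jk}}{c_0}.\tag{6}$$
In both cases the data determine $W_{jk}$, which vanishes exactly when $\pi_{jk}$ does.

(b) A swap at a free position leaves $S$ unchanged for every value of the draws.

Conversely, take two single-order models with the same data distribution. They have the same pathways. By (4), $p_0(T)>0$ exactly when $T$ is a prefix whose length is a possible stage. So the models have the same possible stages and the same prefixes at those stages. By (a), they also order every overlapping pair alike. If the orders differ, some adjacent pair of the first is reversed in the second, and that pair must occupy a free position. Swapping it reduces the number of reversed pairs. Repeating this transforms one order into the other.

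We may therefore assume that both orders are $1,\dots,K$. We recover $w_k$ by downward induction on $k$. For a shared $g\in P_k$, let $T=[K]\setminus\{i\in A_g:i\ge k\}$. The smallest index missing from $T_j$ is $j$, so only $j=k$ contributes to $p_g(T)$. Thus
$$p_g(T)=\frac{w_k(g)}{\rho_k}\sum_{\substack{k\le\ell\le K\\ \{\ell+1,\dots,K\}\subseteq A_g}}p_0([\ell])\prod_{\substack{i\in A_g\\ k<i\le\ell}}\rho_i^{-1}.$$
The sum is known by induction, and its term $\ell=K$ is positive. This determines $w_k(g)/\rho_k$. These ratios sum to $1/\rho_k-1$ over the shared genes, which determines $\rho_k$. On $Q_k$, the weights are proportional to $\mu_g$. Finally, (4) gives the distribution of $t$.

(c) Uniform weights are known once the pathways are. In (2), for $2\le i\le r$ let $g_{k_i}$ be a gene belonging exactly to $P_{k_{i-1}}$ and $P_{k_i}$. Choose all other genes private. Then $\theta=\Pr(t=K,\ k_1\prec\dots\prec k_r)$. A private transversal gives $\Pr(t=K)$. ■

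**Proof of Proposition 2.3.** Errors are removed as before. The identity $\mu_g=\sum_kr_kw_k(g)$ still holds, with every $r_k>0$.

If $|S|=K$, each acquired gene mutates exactly one new pathway. The states visited are then the same as if all acquired genes were private. Consequently (2) holds with
$$\theta=\sum_\sigma\prod_{i=1}^Kq\big(\{\sigma(1),\dots,\sigma(i-1)\},\sigma(i)\big),$$
summed over the orders in which every $k$ is last in $A_{g_k}$. For a private transversal the sum includes all orders and is positive. The proof of Lemma 5.2 therefore applies and determines $K$ and the sets $Q_k$.

We have $p_0(T)>0$ exactly when $T$ is downward closed, which determines the partial order. Let $B$ be the largest downward closed set that omits $k$, and let $g$ be shared. If $g\in P_k$, then $p_g(B)>0$: fire $B$ with private genes, fire $k$ with $g$, and stop. If $g\notin P_k$, a tumor counted by $p_g(B)$ never mutates $P_k$. Only pathways in $B$ can then fire, so it cannot acquire $|B|+1$ genes, and $p_g(B)=0$. ■

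### 5.3. Proof of Theorem 2.4

Take $c_0=\kappa^{K+1}$ and $c_1=c_0\kappa/2$. A *constant* means a quantity bounded above and below by powers of $\kappa$ whose exponents depend only on $K$. The accuracy $\varepsilon\le1/4$ is a small constant chosen last. The letter $C$ denotes constants that do not depend on $\varepsilon$. Each round of estimation uses fresh rows.

For gene sets put $\nu(L)=\sum_{g\in L}\mu_g$ and $N(L,L')=\sum_{g\in L,h\in L'}N_{gh}$. Then
$$\nu(V)\le K,\qquad c_0\le\nu(Q_k)\le1,\qquad N(g,Q_k)\le\mu_g.$$
Regularity gives $|V|\le Ks$. For $g\in P_k$ it gives $\mu_g\ge c_0/s$ and $w_k(g)\ge\kappa\mu_g/K$. If $g\in P_k$ is shared, (1) gives $\mu_g\ge(1+c_0\kappa)r_kw_k(g)$, and so
$$r_kw_k(g)/\mu_g\le1-c_1.\tag{7}$$

The conditional second moment of $\xi_g$ is at most $\kappa^{-2}$ for $g\in S$ and at most $\kappa^{-3}/s$ otherwise. Hence
$$\sum_{g\in V}\mathbf E[\xi_g^2\mid S]\le C,\qquad \mathbf E\xi_g^2\le C\max(\mu_g,c_0/s).\tag{8}$$

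We estimate scalar means by medians of block averages. By the Chebyshev and Hoeffding inequalities, $O((1+v/e^2)\ln(1/\delta'))$ observations of variance at most $v$ give error at most $e$ with probability at least $1-\delta'$, for $\delta'\le 1/2$.

**Lemma 5.4.** *Let $f$ be a multilinear polynomial of degree at most $K$ in $(x_g)_{g\in V}$, with coefficients bounded by a constant. With probability at least $1-\delta'$, one can estimate $\mathbf Ef(\mathbf 1_S)$ within $\varepsilon$ from $C\varepsilon^{-2}s\ln(1/\delta')$ rows. If every monomial contains $x_g$, the error can be taken to be $\varepsilon\mu_g$.*

**Proof.** Conditional independence gives $\mathbf Ef(\xi)=\mathbf Ef(\mathbf 1_S)$. Given $S$, expand $f(\xi)$ in the centered variables $\xi_h-\mathbf 1[h\in S]$. Each new coefficient is a sum of at most $2^K$ old ones, because $|S|\le K$. The new monomials are orthogonal, so (8) gives
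$$\mathbf E[f(\xi)^2\mid S]\le C\Big(1+\sum_{h\in V}\operatorname{Var}(\xi_h\mid S)\Big)^K\le C.$$
If $f=x_gf'$, apply this bound to $f'$ to get $\mathbf Ef(\xi)^2\le C\,\mathbf E\xi_g^2\le C\mu_g$. The claims follow because $\mu_g\ge c_0/s$. ■

**Step 1: frequencies.** By (8), we can estimate every $\mu_g$ within $\varepsilon\max(\mu_g,c_0/s)$. Thresholding at $c_0/(2s)$ finds $V$. On $V$, the estimates satisfy $|\hat\mu_g-\mu_g|\le\varepsilon\mu_g$. Define $\hat\nu$ from $\hat\mu$.

**Step 2: candidate sets.** Call $L\subseteq V$ a *seed for $k$* if
$$\nu(L\cap Q_k)\ge c_0/4\qquad\text{and}\qquad N(L,Q_k)\le c_0^3/(16K).$$
We construct a list of constant length that contains a seed for every $k$.

Let $\Gamma_{gh}=N_{gh}/\sqrt{\hat\mu_g\hat\mu_h}$. Put $z_g=\xi_g/\sqrt{\hat\mu_g}$, and let $Y$ be $zz^{\mathsf T}$ with its diagonal set to zero. Then $\mathbf EY=\Gamma$. For a unit vector $u$, conditional independence gives
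$$\mathbf E[\|Yu\|^2\mid S]=\sum_g\mathbf E[z_g^2\mid S]\;\mathbf E\Big[\Big(\sum_{h\ne g}u_hz_h\Big)^2\,\Big|\,S\Big].$$
At most $K$ of the $z_h$ have nonzero conditional mean. By Cauchy–Schwarz, the last factor is therefore at most $(K+1)\sum_hu_h^2\mathbf E[z_h^2\mid S]$, whose expectation is at most $C$. Also $\sum_g\mathbf E[z_g^2\mid S]\le Cs$. Thus $\|\mathbf EY^2\|\le\tau$ for some known $\tau=Cs$.

Obtain $Y'$ by clipping the eigenvalues of $Y$ to $[-\ell,\ell]$, where $\ell=2\tau/\varepsilon$. In the semidefinite order, $Y'-Y$ lies between $-Y^2/\ell$ and $Y^2/\ell$, and $Y'^2$ is at most $Y^2$. In particular, $\|\mathbf EY'-\Gamma\|\le\varepsilon/2$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $d\times d$ matrices $M_i$ with $\|M_i\|\le R$ and $\|\sum_i\mathbf EM_i^2\|\le v$, it states that
$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
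For $m'$ centered copies of $Y'$, take $R=2\ell$, $v=m'\tau$, and $x=m'\varepsilon/2$. It follows that the average of $C\varepsilon^{-2}s\ln(n/\delta)$ copies is within $\varepsilon$ of $\Gamma$, except with probability $\delta/4$. By Lemma 5.1, its best approximation $\tilde\Gamma$ of rank at most $2K$ satisfies $\|\tilde\Gamma-\Gamma\|\le2\varepsilon$.

Take an $\varepsilon$-net of the ball of radius $\sqrt{2K}$ in the range of $\tilde\Gamma$, with at most $(C/\varepsilon)^{2K}$ points. For each net point $v$, list the set
$$L_v=\{g\in V:v_g\le\sqrt{\varepsilon\hat\mu_g}\}.$$

Fix $k$, and let $y_g=\sqrt{\hat\mu_g}\,\mathbf 1[g\in Q_k]$. Then $(\Gamma y)_g=N(g,Q_k)/\sqrt{\hat\mu_g}$, so $\|\Gamma y\|^2\le2K$. Since $\|y\|\le3/2$, the vector $\Gamma y$ is within $3\varepsilon$ of the range of $\tilde\Gamma$. Some net point therefore has $\|v-\Gamma y\|\le4\varepsilon$.

The vector $\Gamma y$ vanishes on $Q_k$, so $\hat\nu(Q_k\setminus L_v)\le16\varepsilon$. By Cauchy–Schwarz,
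$$N(L_v,Q_k)=\sum_{g\in L_v}\sqrt{\hat\mu_g}\,(\Gamma y)_g\le2K\sqrt\varepsilon+4\varepsilon\sqrt{2K}.$$
For small $\varepsilon$, the set $L_v$ is a seed for $k$.

**Step 3: cleaning.** Given a tuple $(L_1,\dots,L_K)$, perform two operations.

(i) Let $L'_k$ consist of the genes whose estimated value of $N(g,L_k)/\mu_g$ is at most $c_0^2/(8K)$. Delete every gene that belongs to more than one of these sets.

(ii) For $g\in L'_k$, estimate
$$\phi_k(g)=\frac1{\mu_g}\sum_{g_j\in L'_j\ (j\ne k)}\mu\big(\{g\}\cup\{g_j:j\ne k\}\big).$$
Keep the genes whose estimate is within $c_0c_1/2$ of the largest estimate in $L'_k$.

Both ratios are at most $K$, and Lemma 5.4 estimates them within $C\varepsilon$. We claim that if each $L_k$ is a seed for $k$, the output is exactly $(Q_1,\dots,Q_K)$.

By Lemma 5.1, the ratio in (i) equals $N(Q_k,L_k)/\nu(Q_k)\le c_0^2/(16K)$ on $Q_k$. Outside $P_k$ it is at least $c_0^2/(4K)$. Thus $Q_k\subseteq L'_k\subseteq P_k$, and the deletion removes no private gene.

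By (2), $\phi_k$ takes a common value $\phi_k^*\ge c_0$ on $Q_k$. Replacing $g_k$ by a private gene of $P_k$ cannot decrease $\theta$. Hence, for a shared $g\in L'_k$, (7) gives
$$\phi_k(g)\le\phi_k^*\,\frac{r_kw_k(g)}{\mu_g}\le\phi_k^*-c_0c_1.$$
For small $\varepsilon$, operation (ii) therefore keeps exactly $Q_k$.

**Step 4: selection.** Clean every $K$-tuple from the list. Discard an output if one of its sets has $\hat\nu<3c_0/4$. The tuple $(Q_1,\dots,Q_K)$ survives, and every surviving set has $\nu\ge c_0/2$. For each survivor, estimate within $C\varepsilon$ the quantity
$$J(L_1,\dots,L_K)=\frac{\sum_{g_1\in L_1,\dots,g_K\in L_K}\mu(\{g_1,\dots,g_K\})}{\prod_i\nu(L_i)}.$$
Choose the tuple with the largest estimate. Since $J(Q_1,\dots,Q_K)=I^*$, the chosen tuple has $J\ge I^*-C\varepsilon$.

Draw $g_i\in L_i$ independently, with probabilities proportional to $\mu$. Then $J$ is the expected lift of $\{g_1,\dots,g_K\}$. By (3) and (7), a set that is not a private transversal has lift at most $(1-c_1)I^*$. As $I^*\ge\kappa$, the draw fails to be a private transversal with probability $\zeta\le C\varepsilon$.

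Fix $i$. By averaging, some choice of the other genes is completed to a private transversal by $g_i$ with probability at least $1-\zeta$. So $\Pr(g_i\in Q_{k(i)})\ge1-\zeta$ for some index $k(i)$. These indices are distinct if $\zeta<1/3$, since a repetition would force failure with probability at least $1-2\zeta$. Moreover,
$$\nu(L_i\cap Q_{k(i)})\ge c_0/4,\qquad N(L_i,Q_{k(i)})\le\nu(L_i\setminus Q_{k(i)})\le K\zeta.$$
For small $\varepsilon$, each $L_i$ is thus a seed for $k(i)$. Cleaning once more returns the sets $Q_k$, up to relabeling.

**Step 5: shared genes and order.** Set $\lambda=4K/(c_0\kappa^3)$. By Lemma 5.3, $R_{g,k}(\lambda)$ is at most $\kappa^2/(4K)$ if $g\notin P_k$, and at least $\kappa^2/(2K)$ if $g\in P_k$. By (5) and (6), $W_{jk}$ is zero if $\pi_{jk}=0$, and at least $c_0\kappa^2/K$ if $\pi_{jk}\ge\kappa$.

To estimate these quantities, use $|S|\le K$ to write
$$\mathbf 1[S=F]=\sum_{F\subseteq F'\subseteq V,\ |F'|\le K}(-1)^{|F'\setminus F|}\,\mathbf 1[F'\subseteq S].$$
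Thus $p_0(T)$ and $p_g(T)$ are expectations of polynomials covered by Lemma 5.4, with coefficients at most $2^K$ in absolute value. For $p_g(T)$, every monomial contains $x_g$. We can therefore estimate $R_{g,k}$ and $W_{jk}$ within $C\varepsilon$, which separates the cases.

**Sample size and time.** There are a bounded number of rounds, each with at most a constant times $n$ scalar estimates. A union bound gives the stated sample size.

The polynomials in steps 3 and 4 are products of linear forms. Those in step 5 are the parts of degree at most $K$ of $\sum_F\prod_{g\in F}x_g\prod_{h\in V\setminus F}(1-x_h)$, where the sum factors over the sets $Q_k$. They can be evaluated by multiplying truncated power series. The remaining work consists of eigendecompositions and a constant number of tuples, which gives the stated time. ■

### 5.4. Proof of Theorem 3.1

We begin with (c), whose example is reused in (a).

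(c) Let $P_1=\{a_1,g\}$ and $P_2=\{a_2,g\}$. Take $t=2$, $w_1(g)=1/2$, $w_2(g)=2/3$, and $\Pr(1\prec2)=1/3$. The distribution of $S$ is

| $S$ | $\{a_1,a_2\}$ | $\{a_1,g\}$ | $\{a_2,g\}$ | $\{g\}$ |
|---|---|---|---|---|
| Probability | $1/6$ | $1/9$ | $1/9$ | $11/18$ |

It is symmetric in $a_1$ and $a_2$. The mirror model, with $w_1(g)=2/3$, $w_2(g)=1/2$, and $\Pr(1\prec2)=2/3$, therefore has the same distribution.

(a) Add a third pathway $P_0$ to each of these two models. A complete tumor visits $P_0$ first and then proceeds as in (c). Every other tumor visits only $P_1$.

In the first model, let $P_0=\{a_0,g\}$ with uniform weights, and let half of the tumors be complete. In the mirror model, let $P_0=\{a_0\}$, and let a quarter be complete. Both models give $\{g\}$ with probability $1/2$ and $\{a_1\}$ with probability $1/4$. With the remaining probability, both give $a_0$ together with a set drawn from the table. Their distributions agree, but their pathways differ.

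(b) Take $P_1=\{a,b\}$, $P_2=\{a,c\}$, and $P_3=\{b,c\}$, in this order, with $t=3$. Let $w_1$ be uniform and $w_2(c)=w_3(c)=2/3$. Then $S$ is uniform on the three pairs. Permuting the gene names preserves both this distribution and the family of pathways, and can put any pathway first.

(d) For $j<K$, let $P_j=\{a_j,g\}$ with uniform weights. Choose $Q$ uniformly among the subsets of size $s/2$ of the remaining $s$ genes. Let $P_K=Q\cup\{g\}$, with weight $1/2$ on $g$ and $1/s$ on each other gene. Use the order $1,\dots,K$ and $t=K$. This model is $(1/2,s)$-regular.

Each gene of $Q$ appears in a row with probability $q=2^{1-K}/s$, and no row contains two of them. The number $u$ of genes of $Q$ that never appear has mean
$$(s/2)(1-q)^m\ge(s/2)e^{-2qm}\ge\sqrt{s/2}.$$
Its variance is at most its mean, because $(1-2q)^m\le(1-q)^{2m}$. Chebyshev's inequality gives $\Pr(u=0)\le\sqrt{2/s}$.

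Given data with $u\ge1$, the set $Q$ is uniform among $\binom{s/2+u}{u}>s/2$ possibilities. Averaged over $Q$, every estimator therefore succeeds with probability at most $\sqrt{2/s}+2/s$. The same bound holds for some fixed $Q$. ■
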